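# Exponential Lower Bounds for a Move-to-Front Optimization Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 1992 Matoušek simulated a move-to-front variant of the Sharir–Welzl algorithm on a linear program with $d$ variables and $2d$ constraints, a dual form of the Klee–Minty cube. The running time appeared to grow exponentially, although the Sharir–Welzl algorithm itself needs $O(d^2)$ expected basis changes there. We prove that it does: for a random initial order and a random initial basis, the number of basis changes is $2^{\Omega(d)}$ with probability $1-2^{-\Omega(d)}$. The same holds for Matoušek's random abstract example.

For the linear program we also prove that almost all runs are exponentially shorter than the mean. Hence restarting saves an exponential factor, although the time stays exponential. Moreover, every pseudorandom generator with at most $cd$ seed bits ($c>0$ a small constant) underestimates the mean by an exponential factor, for almost all presentations of the input. If the leaving constraint is moved to the front instead of the entering one, we find the exact rates on the linear program: a typical run has $(2^{\ln 2}+o(1))^d$ basis changes, and the mean is $(1+1/\sqrt2+o(1))^d$.

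## 1 Introduction

The randomized algorithms of Kalai [Kal92] and of Sharir and Welzl [SW92], [MSW96] solve linear programs with a subexponential expected number of basis changes. They make new random choices throughout the computation. A tempting simplification is to shuffle the constraints only once and always pivot on the first violated one. One may also let the list learn from the computation, by moving each pivot constraint to its front. This heuristic is due to Welzl [Wel91].

Matoušek [Mat92] formulated such a move-to-front variant of the Sharir–Welzl algorithm and tested it on a particular linear program. His simulations suggested exponential growth, but he could not prove even a superpolynomial lower bound. Prompted by his experiments, he raised two further questions. Which algorithms can be accelerated by aborting and restarting long runs? And does the word length of a random number generator limit the accuracy with which an expected running time can be measured, however often the experiment is repeated?

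His linear program has the same combinatorial structure as the Klee–Minty cube [KM72]. The least-index rule is exponential on this cube for a suitably chosen order [AC78], but the usual forms of randomization make the cube easy. The random-facet and random-edge rules need $O(d^2)$ expected steps [Mat92], [GHZ98] (see also [BP07]). Murty's rule with a random order of the coordinates needs $d$ expected steps from the standard starting vertex [FN94].

Friedmann, Hansen and Zwick [FHZ11], [FHZ14] proved subexponential lower bounds for randomized rules on specially constructed linear programs. For a fixed random order of $n$ constraints their bound is $2^{\tilde\Omega(\sqrt n)}$. The exponential bounds for the history-based rules of Cunningham [AF17] and Zadeh [DFH23] also use special constructions, in which the order or the tie-breaking is prescribed.

In this paper we prove that the move-to-front algorithm is exponential on the plain Klee–Minty cube, for all but an exponentially small fraction of the initial orders and bases (Theorem 4.1). Its expected time is also exponential from the standard starting vertex (Theorem 4.2). The reason is that the heuristic converts a random order into a bad one. A short accidental pattern of pivots *locks* a coordinate. From then on, this coordinate responds to every pivot in an earlier coordinate, and so it doubles the work. Locks are permanent, and linearly many of them arise. The same mechanism operates in the random abstract example of [Mat92] (Theorem 5.1).

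In Section 6 we answer the other two questions for this algorithm and this linear program. In Section 7 we treat the other natural form of the heuristic, which moves the leaving constraint. For it we determine the growth rates exactly.

## 2 The algorithm and the flipping process

We use the terminology of [SW92]. The input is a set $H$ of constraints and an initial basis $B$. The algorithm, called `MTF-Lp` in [Mat92], is the following.

```
function MoveToFront(H, B);
    list := a uniformly random ordering of H;
    while some constraint violates B do
        h := the first violating constraint in list;
        B := basis(B ∪ {h});
        move h to the front of list;
    end while;
    return B;
```

We write $T$ for the number of basis changes.

The linear program of [Mat92] asks for the lexicographically smallest $x\in R^d$ subject to
$$h_i^0:\ x_i\ge 1-x_{i-1},\qquad h_i^1:\ x_i\ge x_{i-1}\qquad(i=1,\dots,d),\tag{1}$$
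where $x_0=1$. The abstract example $P_A$ is given by a strictly lower triangular matrix $A$ over $Z_2$. Its constraints are $h_i^p:\ x_i\ge\sum_{j<i}a_{ij}x_j+p$ for $p=0,1$, with the right-hand side evaluated modulo 2.

We need only the following description of these problems [Mat92, Sections 4 and 5]. A basis contains one of $h_i^0,h_i^1$ for each *position* $i$. We call the other constraint the *candidate* of $i$. Bases correspond bijectively to their solution vectors $x\in\{0,1\}^d$. Position $i$ is *active* if $x_i=0$, and the violated constraints are exactly the candidates of the active positions.

A basis change at an active position $i$, called a *flip*, exchanges the two constraints of $i$, sets $x_i$ to 1, and complements $x_j$ for each $j>i$ with $f_{ij}=1$. Here $(f_{ij})_{i<j}$ is a fixed 0/1 matrix. For (1), all $f_{ij}$ equal 1. For a uniformly random $A$, the $f_{ij}$ are independent fair bits [Mat92, Lemma 5.1]. Each flip increases $x$ lexicographically, and the run ends at $x=(1,\dots,1)$. With all $f_{ij}=1$, this is the usual combinatorial model of the Klee–Minty cube [GHZ98].

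We generate the initial list by giving the constraints independent uniform *labels* in $[0,1]$ and sorting them increasingly. Let $u_i$ be the label of the initial candidate of $i$, and let $v_i$ be the label of the other constraint of $i$. The first two flips of $i$ bring in these two constraints. We call them *fresh flips*, with labels $u_i$ and $v_i$ respectively.

A position flipped at least twice is *old*. Its candidate was last moved at its second-to-last flip, and we call the time of that flip its *stamp*. We say that $i$ *precedes* $j$ if the candidate of $i$ is currently ahead of the candidate of $j$ in the list. Thus the old positions come first, by decreasing stamps, and the others follow, by increasing labels of their candidates. The algorithm flips the first active position. The words "left" and "right" always refer to smaller and larger indices, never to the list.

Two observations are used throughout.

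**(A)** A flip changes neither the activity of a position to its left nor the precedence between two other positions. Hence the flips at positions $1,\dots,j$ form exactly the run of the process on these positions alone.

**(B)** Just before a fresh flip with label $\rho$, no old position is active, and the candidate of every other active position has a label larger than $\rho$. In particular, a position with both labels smaller than $\rho$ is inactive.

## 3 Locked positions

This section is deterministic, and the matrix $(f_{ij})$ is arbitrary. Put $N(j)=\{k<j:\ f_{kj}=1\}$.

**Lemma 3.1** *Suppose that $k\in N(j)$ is flipped at a moment when $j$ precedes $k$. Then $j$ becomes active, and no position $\le k$ is flipped until $j$ is inactive again.*

**Proof:** Since $k$ was chosen, $j$ was inactive, and so it becomes active. Now $k$ is inactive. Every active position to the left of $k$ came after $k$, and so it comes after $j$. These facts persist until $j$ or a position $\le k$ is flipped. Thus no position $\le k$ can be chosen while $j$ remains active. $\square$

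Consider the subsequence of flips at positions in $N(j)\cup\{j\}$. We say that $j$ becomes *locked* once three consecutive terms of this subsequence are $j,k,j$, for some $k\in N(j)$.

**Lemma 3.2** *After $j$ becomes locked, every flip in $N(j)$ is followed by a flip of $j$ before the next flip in $N(j)$. Whenever a locked position $j$ is inactive, it precedes all of $N(j)$.*

**Proof:** Suppose that the last three terms of the subsequence are $j,k,j$. Then $j$ is old and inactive, and only one flip in $N(j)$ is later than the stamp of $j$. So $j$ precedes all of $N(j)$.

The next term, if there is one, is some $k'\in N(j)$. It activates $j$. While $j$ is active, $k'$ cannot be flipped by Lemma 3.1, and the other members of $N(j)$ cannot be flipped because $j$ precedes them. Hence $j$ stays active until it is flipped itself, which must happen before the run ends. The last three terms are then $j,k',j$, and we continue by induction. $\square$

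Let $n_k$ be the number of flips of $k$ from some moment on. If $j$ is locked at that moment, Lemma 3.2 gives
$$n_j\ge\sum_{k<j}f_{kj}\,n_k.\tag{2}$$
For the linear program this has the following consequence.

**(C)** In (1), if a position is flipped while $L$ positions to its right are locked, then $T\ge2^L$.

Indeed, counting from this flip, the locked positions are flipped at least $1,2,\dots,2^{L-1}$ times.

It remains to produce locks. Call $i\le d-2$ a *trigger* if $f_{i,i+1}=f_{i,i+2}=f_{i+1,i+2}=1$ and
$$u_{i+2},\,v_{i+2}\ <\ u_{i+1},\,v_{i+1}\ <\ u_i.\tag{3}$$
Here and below, such a formula means that every label in a group is smaller than every label in the next group. Condition (3) has probability $2\cdot2/5!=1/30$.

**Lemma 3.3** *After the first flip of a trigger $i$, position $i+2$ is locked before any further flip at a position $\le i$.*

**Proof:** Put $j=i+1$. We first prove two statements together, by induction on time:

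- just before every flip at a position $\le j$, position $j+1$ precedes $j$;
- each flip of $j$ is followed by a flip of $j+1$ before the next flip at a position $\le j$.

Consider a flip at a position $\le j$. If $j$ is not old, then $j+1$ precedes it by (3). If $j$ is old, each of its last two flips has been followed by its own flip of $j+1$, so $j+1$ is old and has a later stamp. This proves the first statement. If the flip is at $j$, Lemma 3.1 gives the second.

Now consider the first flip of $i$. By (3), all four constraints of $j$ and $j+1$ are ahead of the candidate of $i$, and thus ahead of the candidates of all active positions to the left of $i$. They stay ahead when they are moved. Hence no position $\le i$ is flipped again until $j$ and $j+1$ are both inactive.

By (B), both were inactive before the flip of $i$, so both are active after it. Since $j+1$ precedes $j$, the next three flips at positions $\le j+1$ are $j+1,\ j,\ j+1$. $\square$

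## 4 The linear programming example

For (1), call a position $i$ *correct* if $h_i^1$ is in the basis, that is, if $x_i=x_{i-1}$. Call it *wrong* otherwise. This status changes exactly when $i$ is flipped, and at the end all positions are correct.

Suppose that $m$ positions are initially wrong. Fix a small $\delta>0$ and put $\theta=1-\delta$. Except with probability at most $\theta^{\delta m}$, one of the first $\lceil\delta m\rceil$ wrong positions, say $e$, has $u_e>\theta$. Being wrong, $e$ is flipped at some time. We count the locks present at its first flip.

Among the remaining initially wrong positions, call $i\le d-2$ *good* if it is a trigger and $u_{i-1},v_{i-1},u_i\le\theta$. A good position must be flipped before the first flip of $e$. Otherwise (B) would give $x_{i-1}=x_i=1$ at that moment, although $i$ would still be wrong. By Lemma 3.3, position $i+2$ is therefore locked by then. So (C) gives $T\ge2^X$, where $X$ is the number of good positions.

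At least $(1-\delta)m-3$ positions are eligible, and each is good with probability $\theta^7/30$. The variable $X$ depends on the label pairs of at most $4m$ positions, and changing one pair changes $X$ by at most 4. By the bounded differences inequality [McD89],
$$\Pr[X\le EX-\delta m]\le e^{-\delta^2m/32}.$$
For a random initial basis, $m$ is binomially distributed with mean $d/2$. Taking $\delta$ small enough, we obtain the main result.

**Theorem 4.1** *For every $\varepsilon>0$ there is $c>0$ with the following property for all sufficiently large $m$. If `MoveToFront` is run on (1) from a basis containing $m$ constraints outside the optimal basis, then*
$$\Pr\bigl[T<2^{(1/30-\varepsilon)m}\bigr]\le2^{-cm}.$$
*For a uniformly random initial basis, $\Pr[T<2^{d/61}]\le2^{-cd}$ for some $c>0$ and all sufficiently large $d$.* $\square$

This says nothing about the standard starting vector $x=(0,\dots,0)$, which has only one wrong position. There the Sharir–Welzl algorithm makes $d$ expected flips [Mat92]. We now show that one wrong position on the left already causes many triggers to be flipped.

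Assume $x_1=0$ initially. Define $\rho_i$ from left to right by
$$\rho_i=\begin{cases}u_i&\text{if $i$ is initially wrong,}\\ \max(u_i,v_i)&\text{if $i$ is initially correct and }u_i<\rho_{i-1},\\ \rho_{i-1}&\text{otherwise.}\end{cases}$$
We claim that $i$ is flipped in the first two cases. We also claim that, in all cases, the rightmost position $\le i$ that is ever flipped has a fresh flip with label at least $\rho_i$.

The first case is clear. In the second case, let $k$ be the rightmost position $<i$ that is ever flipped, and consider its fresh flip with label at least $\rho_{i-1}$. The positions between $k$ and $i$ are always correct. If $i$ had not yet been flipped, we would have $x_i=x_k=0$, contradicting (B). So $i$ is flipped. It is flipped an even number of times, so both its labels are used. In the third case, either $i$ is never flipped, or its first flip has label $u_i\ge\rho_i$. This proves the claims.

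Next, $\Pr[\rho_i\le r]\le2r$ for all $r\in[0,1]$. This is obvious for wrong $i$. For correct $i$, induction gives
$$\Pr[\rho_i\le r]\le r^2+E\bigl[(1-\rho_{i-1})\mathbf 1_{\rho_{i-1}\le r}\bigr]
=r^2+(1-r)\Pr[\rho_{i-1}\le r]+\int_0^r\Pr[\rho_{i-1}\le s]\,ds\le2r.$$
Given $u_i=u$, condition (3) has probability $u^4/6$, independently of $\rho_{i-1}$. Hence each $i\le d-2$ is a trigger that gets flipped with probability at least
$$\int_0^{1/2}(1-2u)\frac{u^4}{6}\,du=\frac1{5760}.$$
The number $L$ of positions locked at the end thus satisfies $E\,2^L\ge2^{EL}\ge2^{(d-2)/5760}$.

To apply (C), we arrange for one more flip on the left. If $x_2=0$ or $x_3=0$ initially, we require that $u_1$ be the largest label. If $x_2=x_3=1$, we require that $u_1$ be the smallest label and $u_2$ the largest, so that the first flip makes $x_2=x_3=0$.

In either case, the run contains a complete run on at least $d-2$ final positions, the first of which starts active, followed by a flip to their left. The requirement has probability at least $1/(4d^2)$, and it is independent of the relative order of the labels of those positions. This proves:

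**Theorem 4.2** *For (1) and every initial basis with $x_1=0$, we have $ET\ge2^{(d-4)/5760}/(4d^2)$.* $\square$

## 5 The abstract example

Let $A$ and the initial basis be uniformly random. The *data* of position $i$ are its two labels, the initial value of $x_i$, and the entries $f_{ki}$ for $k<i$. All these variables are independent, and we reveal them from left to right. By (A), the data of the positions to the left of $i$ determine all flips at those positions.

Fix one such flip, or the end of the run. Call $i$ *exposed* at that moment if the initial value of $x_i$ plus the number of earlier flips in $N(i)$ is even. An exposed position that has not yet been flipped is active. Since the initial $x_i$ is an independent fair bit, $i$ is exposed with conditional probability $1/2$.

A position exposed at the end of the run must have been flipped. So each position, with conditional probability at least $1/4$, has a first flip with label greater than $1/2$. Except with probability $(3/4)^{\lfloor d/2\rfloor}$, some position $e\le d/2$ has such a flip. Take the leftmost one, and let $\tau$ be the moment just before its first flip.

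Divide the positions beyond $d/2$ into consecutive triples $(i,i+1,i+2)$. Call a triple *good* if $i$ is a trigger, $u_i\le1/2$, and $i$ is exposed at $\tau$. Given the data to the left of $i$, this has probability
$$\alpha=\frac18\cdot\frac1{30}\cdot\frac1{32}\cdot\frac12,$$
and the event is independent of the entries $f_{k,i+2}$ with $k<i$. In a good triple, $i$ is flipped before $\tau$ by (B). So $i+2$ is locked at $\tau$ by Lemma 3.3.

Give $e$ the weight $\omega_e=1$. Give the last position $j$ of each good triple the weight $\omega_j=\sum_{k<j}f_{kj}\omega_k$, and give all other positions weight 0. By (2), $T$ is at least the total weight.

When a triple is found to be good, the entries defining $\omega_j$ are still independent fair bits. By symmetry, $\omega_j$ is at least half of the preceding total with probability at least $1/2$. Thus every triple multiplies the total weight by at least $3/2$ with conditional probability at least $\alpha/2$. There are at least $d/6-1$ triples, and Chernoff's bound gives:

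**Theorem 5.1** *There is $c>0$ such that for all sufficiently large $d$, a uniformly random $A$ and a uniformly random initial basis, `MoveToFront` makes at least $2^{cd}$ basis changes on $P_A$ with probability at least $1-2^{-cd}$.* $\square$

On the same distribution, the Sharir–Welzl algorithm makes $\Theta(e^{\sqrt{2d}}/d^{1/4})$ expected basis changes [Mat92].

## 6 Typical runs, restarts and pseudorandom numbers

We return to (1), with a uniformly random initial basis. To compare $T$ with its mean we need an exact description of the run.

**Phases.** A *phase* consists of a fresh flip and all subsequent flips up to, but excluding, the next fresh one. There are at most $2d$ phases. Between phases, all old positions are inactive.

A member of a set of positions is a *record* of the set if it precedes all members to its left. Define the Gray code sequence by letting $G()$ be empty and
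$$G(r_1,\dots,r_k)=G(r_2,\dots,r_k),\ r_1,\ G(r_2,\dots,r_k).$$
Equivalently, $G(r_1,\dots,r_k)$ arises from $G(r_1,\dots,r_{k-1})$ by inserting $r_k$ at the beginning and after each term.

**Lemma 6.1** *Let a phase begin with a flip of $e$, and let $r_1<\dots<r_k$ be the records of the set of old positions to the right of $e$. Then the rest of the phase is $G(r_1,\dots,r_k)$. In particular, the phase has $2^k$ flips.*

**Proof:** After the flip of $e$, the active old positions are exactly those to its right. The case $k=0$ is clear. For $k\ge1$, position $r_k$ precedes all the others and is flipped first. The old positions beyond $r_k$ have the same activity as $r_k$ and come after it, so none of them is flipped in the phase.

By (A) and induction, the remaining flips to the left of $r_k$ form $G(r_1,\dots,r_{k-1})$. The first of them, if any, reactivates $r_k$. Then $r_k$ again precedes all other active positions, and so it is flipped. Now $r_k$ is locked, and Lemma 3.2 inserts it after every further term. $\square$

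Let $z$ be an old position. By the *right state* we mean the basis constraints at the positions $\ge z$, the relative order of all constraints of these positions, and the information which of them have been moved. Let $R$ be the sequence of records among the old positions $\ge z$. Let $\Psi$ be the operation on the right state that performs the flips $G(R)$.

The operation $\Psi$ preserves $R$. Indeed, the stamp of $z$ increases but stays earlier than these flips. The other records get stamps within $G(R)$, increasing from left to right. All remaining stamps are unchanged. It follows that
$$\Psi^{2m}=\Psi^2\qquad(m\ge1),\tag{4}$$
because both sides flip each member of $R$ an even number of times and end with the same two copies of $G(R)$. If $z$ is the $l$th record of a phase, then that phase acts on the right state as $\Psi^{2^{l-1}}$.

**Switches.** Seven consecutive positions $a,b,y,t,p,q,z$ form a *switch* if

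- initially $b,t,p$ are wrong and $y,q$ are correct;
- $u_y<u_b$;
- $u_z,v_z\ <\ u_a,v_a,u_b,v_b,u_y,v_y\ <\ u_p,u_q,v_q\ <\ u_t\le1/200$.

The switch is *on* if $u_q<u_p$, and *off* otherwise.

Consider the moment just before the first flip at any of $t,p,q$. By (B), positions $a,b,y,z$ are inactive, so $b$ and $y$ are now correct. Thus $b$ has been flipped. Position $y$ was flipped before the first flip of $b$, since otherwise both would have been active then, with $u_y<u_b$. Being correct again, $y$ is old. By Lemma 3.1, each of the two fresh flips of $y$ was followed by its own flip of $z$. So $z$ is old too.

At this moment $(x_y,x_t,x_p,x_q)=(1,0,1,1)$, so the flip is at $t$. All other active positions have candidates with labels above $u_t$. A phase starting at $t$, $p$ or $q$ with first record $z$ flips $z$ once and every other record an even number of times. So it leaves $x_z,\dots,x_d$ unchanged. Consequently, the next phases begin at
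$$t,\ p\quad\text{if the switch is off},\qquad t,\ q,\ p,\ q\quad\text{if it is on}.$$
We call these phases the *burst* of the switch. They all have the same records. The burst locks $z$, and it also locks $q$ if the switch is on.

Afterwards $t,p,q$ are correct. Since $x_y=1$ between phases, none of them has another fresh flip.

**Lemma 6.2** *Turn one switch from off to on by exchanging $u_p$ and $u_q$. Apart from the two new flips of $q$, the sequence of fresh flips is unchanged. The phases that come after the burst and begin to the left of $y$ double in length. All other phases keep their length.*

**Proof:** The two runs agree up to the burst. The burst does not affect the positions $\le y$, and it acts on the right state as $\Psi^2$ or $\Psi^4$. By (4), the two runs then agree on the positions $\le y$ and in the right state. We show that this remains so after every later phase.

Between phases we have $x_z=1$, so the two runs have the same vector $x$. Hence the next fresh flip is at the same position $e$, where $e<y$ or $e>z$. If $e>z$, the two phases are identical.

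Let $e<y$. By Lemma 3.2, a locked position to the right of $e$ is a record. So the records of the phase are the records among the old positions in $(e,y]$, then $q$ if the switch is on, and then $R$. The first group is the same in both runs, and it is nonempty because $y$ is old. Thus the number of records differs by one. In both runs the phase acts on the right state as an even power of $\Psi$, so the right states agree again by (4). The positions $\le y$ undergo the same flips in both runs. $\square$

Divide the positions into consecutive blocks of seven, and consider only switches formed by these blocks. The blocks are switches independently, with a fixed positive probability. Let $\mathcal F$ specify the initial basis and all labels, except that for each switch it specifies only the unordered pair $\{u_p,u_q\}$. Given $\mathcal F$, the switches are on or off independently with probability $1/2$.

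Call a phase *ordinary* unless it begins at the position $q$ of a switch. By Lemma 6.2, $\mathcal F$ determines the sequence of ordinary phases. For each ordinary phase $\varphi$, it also determines a number $k_\varphi^0$ and a set $S_\varphi$ of switches such that $\varphi$ has $2^{k_\varphi}$ flips, where
$$k_\varphi=k_\varphi^0+\#\{\text{switches of $S_\varphi$ that are on}\}.$$
The set $S_\varphi$ consists of the switches whose burst is over before $\varphi$ and whose position $y$ lies to the right of the start of $\varphi$. Since the phases of a burst have equal lengths,
$$\sum_\varphi2^{k_\varphi}\le T\le3\sum_\varphi2^{k_\varphi}.\tag{5}$$

Let $\mathcal E$ be the event that at most $d/100$ positions have $u_i\le1/200$, and that at least $\gamma d$ switches lie within the last $d/100$ positions. This event is determined by $\mathcal F$. For a small constant $\gamma>0$, it fails with probability $2^{-\Omega(d)}$.

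On $\mathcal E$, each ordinary phase satisfies
$$k_\varphi\le d/100\quad\text{or}\quad|S_\varphi|\ge\gamma d.\tag{6}$$
The first alternative holds if $\varphi$ begins within the last $d/100$ positions. It also holds if no fresh flip with label above $1/200$ has occurred before $\varphi$, since then every old position has $u_i\le1/200$. In the remaining case all bursts are over: at a fresh flip with a larger label we have $x_y=1$, and an unflipped $t$ would be active, contradicting (B). This gives the second alternative.

Put $\beta=(1+\sqrt2)/\sqrt6<1$. A fair bit $\sigma$ satisfies $E\,2^{\sigma/2}=\beta\sqrt{E\,2^\sigma}$. By independence and (5),
$$E\bigl[2^{k_\varphi/2}\mid\mathcal F\bigr]=\beta^{|S_\varphi|}\sqrt{E\bigl[2^{k_\varphi}\mid\mathcal F\bigr]}\le\beta^{|S_\varphi|}\sqrt{E[T\mid\mathcal F]}.$$
We sum over the at most $2d$ phases. Using (5), (6) and Jensen's inequality, we get
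$$E\bigl[\sqrt T\,\mathbf 1_{\mathcal E}\bigr]\le2\sqrt3\,d\left(2^{d/200}+\beta^{\gamma d}\sqrt{ET}\right).$$
By Theorem 4.1, $ET\ge\frac12 2^{d/61}$. So the right-hand side is at most $2^{-\Omega(d)}\sqrt{ET}$, and Markov's inequality yields:

**Theorem 6.3** *There is $c>0$ such that for (1), a uniformly random initial basis and all sufficiently large $d$,*
$$\Pr\bigl[T\ge2^{-cd}\,ET\bigr]\le2^{-cd}.\qquad\square$$

**Restarts.** A *restarting strategy* performs independent runs until one of them finishes. Each run starts from a new random order and a new random basis, and may be abandoned at any time after its first flip.

**Corollary 6.4** *On (1), some restarting strategy makes at most $2^{-\Omega(d)}ET$ expected basis changes. Every restarting strategy makes $2^{\Omega(d)}$ expected basis changes.*

**Proof:** Let $c<1/61$ be valid for Theorems 4.1 and 6.3. For the first claim, abandon each run after $\lceil2^{-cd}ET\rceil$ flips. The expected number of runs is at most 2.

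For the second claim, put $M=\lfloor2^{cd-1}\rfloor$. To finish with fewer than $M$ flips in total, one of the first $M$ runs must have length below $M$. By Theorem 4.1, this has probability at most $1/2$. $\square$

**Pseudorandom numbers.** A *presentation* of (1) consists of a numbering of its $2d$ constraints and, for each $i$, a choice of one of $h_i^0,h_i^1$ as the first constraint of the pair. A *generator with $s$ seed bits* is an arbitrary map from $\{0,1\}^s$ to pairs consisting of a permutation of $\{1,\dots,2d\}$ and a string of $d$ bits. The permutation shuffles the numbered constraints. The $i$th bit selects the first or the second constraint of pair $i$ for the initial basis.

With truly random choices, the mean running time is $ET$ for every presentation.

**Corollary 6.5** *Let $c$ be as in Theorem 6.3, let $d$ be sufficiently large, and fix any generator with at most $cd/2$ seed bits. For all but a fraction $2^{-cd/2}$ of the presentations of (1), every seed gives a run with fewer than $2^{-cd}ET$ basis changes.*

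**Proof:** For a fixed seed and a uniformly random presentation, the order and the initial basis are independent and uniform. Apply Theorem 6.3 and sum over the seeds. $\square$

For such a presentation, the empirical mean is too small by an exponential factor, whatever the number of repetitions.

## 7 Moving the leaving constraint

Suppose that the algorithm moves the constraint *leaving* the basis to the front. Moving both constraints gives the same run. This is the choice of pivot made by the last-in-first-out rule of Zhang [Zha91]. Let $T'$ be the number of basis changes of this variant on (1).

Now the positions flipped at least once come first, the most recently flipped one leading. The others follow by increasing $u_i$. Observation (A) still holds.

Every position $j$ behaves as a locked position from its first flip on. Indeed, just after a flip of $j$, it precedes all positions to its left. The next flip at some $k<j$ activates $j$ and leaves $k$ inactive. So $j$ is the next position $\le j$ to be flipped. Hence (C) holds for $T'$, with "locked" replaced by "already flipped".

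Let $K$ be the number of positions that are ever flipped. No basis repeats, so $T'<2^K$. All initially wrong positions count towards $K$, and the others obey a simple rule.

**Lemma 7.1** *Let $i$ be initially correct, and let $k$ be the rightmost position $<i$ that is ever flipped. Then $i$ is flipped if and only if $k$ exists and $u_i<u_k$. In that case, the first flip of $i$ is earlier than the first flip of $k$.*

**Proof:** If $k$ does not exist, then $x_i=1$ throughout. Otherwise $x_i=x_k$ until $i$ is flipped. If $u_i<u_k$, then $k$ cannot be flipped before $i$ has been, so $i$ is flipped. Conversely, at the first flip of $i$, position $k$ is active and comes after $i$. So $k$ has not yet been flipped, and $u_k>u_i$. $\square$

Take a random initial basis, so that the positions are wrong independently with probability $1/2$. Let $K_j$ count the positions $\le j$ that are ever flipped. Let $\eta_j$ be the label $u_k$ of the rightmost of them, with $\eta_j=0$ if there is none. By Lemma 7.1, the pairs $(K_j,\eta_j)$ form a Markov chain.

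For $\xi>0$, put
$$\kappa=\frac1{2^{1/\xi}-1},\qquad g(\eta)=(\kappa+\eta)^{\xi-1},\qquad\lambda(\xi)=\frac{\kappa+1}2=\frac1{2-2^{1-1/\xi}}.$$
Since $(\kappa+1)^\xi=2\kappa^\xi$, we have
$$\begin{aligned}E\bigl[\xi^{K_{j+1}-K_j}g(\eta_{j+1})\mid\eta_j=\eta\bigr]&=\frac\xi2\int_0^1g+\frac\xi2\int_0^\eta g+\frac{1-\eta}2\,g(\eta)\\&=\frac{(\kappa+\eta)^\xi}2+\frac{1-\eta}2\,g(\eta)=\lambda(\xi)\,g(\eta).\end{aligned}$$
The function $g$ is bounded away from 0 and $\infty$ on $[0,1]$. Therefore, for every fixed $\xi>0$,
$$E\,\xi^K=\Theta\bigl(\lambda(\xi)^d\bigr).\tag{7}$$

Taking $\xi=2$ gives $ET'=O((1+1/\sqrt2)^d)$. For a lower bound, note that with probability $1/(2d)$, position 1 is wrong and $u_1$ is the largest of the $u_i$. Then positions $2,\dots,d$ first perform a complete run from a uniformly random vector and order, and position 1 is flipped afterwards. By (C) and (7), $ET'=\Omega((1+1/\sqrt2)^d/d)$.

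Next we find the typical value. We have $\lambda(1)=1$ and $\lambda'(1)=\ln2$. So (7) and Markov's inequality, with $\xi$ slightly above and slightly below 1, show that $K/d\to\ln2$ in probability. It remains to show that $T'\ge2^{K-o(d)}$.

Put $\theta=1-d^{-1/2}$. With probability tending to 1, the following all hold:

- at most $2\sqrt d$ positions have $u_i>\theta$;
- some initially wrong position $e\le d^{2/3}$ has $u_e>\theta$;
- no more than $2\log_2d$ consecutive positions are initially correct.

Consider the moment just before the first flip of $e$. If an initially wrong position $i$ is still unflipped, then one of $i-1,i$ is active, and that position has $u>\theta$. So there are at most $4\sqrt d$ such positions $i$.

By Lemma 7.1, an initially correct position that is ever flipped has its first flip before that of the nearest initially wrong position on its left. Hence only $O(\sqrt d\log d)$ of the $K$ positions are still unflipped. Now (C) gives $T'\ge2^{K-O(d^{2/3})}$. This argument also applies when all positions are initially wrong, in which case $K=d$. We have proved:

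**Theorem 7.2** *Consider the variant that moves the leaving constraint, run on (1) with a uniformly random order. For a uniformly random initial basis,*
$$(T')^{1/d}\to2^{\ln2}=1.616\ldots\ \text{ in probability},\qquad(ET')^{1/d}\to1+\frac1{\sqrt2}=1.707\ldots$$
*For the initial basis $\{h_1^0,\dots,h_d^0\}$, we have $(T')^{1/d}\to2$ in probability.* $\square$

The last rate is the largest possible, since there are only $2^d$ bases.

## 8 Discussion and open problems

For the variant of [Mat92] we have not determined the exact growth rates. We have not even shown that $T^{1/d}$ and $(ET)^{1/d}$ converge. The constants in Section 4 count only locks produced by one local pattern, and they are surely far from the truth. Lemma 6.1 allows a run to be evaluated phase by phase, without performing the individual flips. This makes it feasible to estimate the typical rate in high dimension. By Theorem 6.3, plain sampling is unsuitable for estimating the mean.

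Corollary 6.5 establishes an effect of the kind hypothesized in [Mat92], but it is asymptotic and its constant is small. It does not explain the deviations tabulated there, which concern a fixed order and moderate dimensions.

The restarts in Corollary 6.4 discard the current basis. Keeping the basis and reshuffling the list after every flip gives the random-edge rule, which is quadratic on (1). It would be interesting to know how the running time depends on the interval between such reshuffles.

Finally, Lemma 3.2 relies on the fact that the positions influencing a given position do not depend on the current basis. Does an approximate form of locking make the heuristic slow on natural random linear programs as well?
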